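\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\oD}{\overline{D}}
\newcommand{\ophi}{\overline{\phi}}

\title{A Counting Proof for Private Post-GAN Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private post-GAN boosting (Private PGB), due to Neunhoeffer, Wu and Dwork, improves differentially private synthetic data by reweighting the samples generated while a GAN is trained. Its main guarantee is that the output is an approximate equilibrium of a zero-sum game. The original proof combines a regret theorem, the utility theorem of the exponential mechanism, a union bound over rounds, and a theorem that converts regret into equilibrium. We give a short proof that invokes none of them. A single telescoping inequality shows that a run ending far from equilibrium has tiny probability, and counting the possible runs finishes the argument. The resulting bound is stronger than the original one, since its privacy term does not grow with the number of rounds.
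\end{abstract}

\section{Introduction}

Many of the datasets that researchers would most like to study describe individual people and cannot be published. Synthetic data generated under \emph{differential privacy} \citep{DMNS06} can be shared in their place, and generative adversarial networks (GANs) \citep{GAN} are one way to produce such data. Private training is noisy, however, and the generator it ends with may be poor. \citet{NWD21} address this with \emph{Private post-GAN boosting} (Private PGB), which plays the samples and the discriminators saved during training against each other in a zero-sum game. Their main result (their Theorem~3) says that with high probability the average plays are close to an equilibrium.

In this paper, we give a simpler proof of that theorem. The usual way to analyze such an algorithm is to prove that each private selection is accurate given the past, and then to combine these statements across rounds. Both steps can be skipped. We fix an entire run, so that nothing is random, and bound its distance from equilibrium in terms of its own probability. Apart from the product rule, the only fact about probability we then need is this one: among $M$ possible outcomes, those of probability less than $\beta/M$ have total probability at most $\beta$.

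The argument also strengthens the theorem. With $N$ discriminators, $T$ rounds and failure probability $\beta$, the factor $\log(NT/\beta)$ becomes $\log N+\frac1T\log(1/\beta)$. This matters for the second half of the original statement, which asserts a rate free of $T$ for every $T\ge n^2$, where $n$ is the size of the dataset. Substituting into the original bound leaves a $\log T$ term, which is harmless for $T$ polynomial in $n$ but not for arbitrary $T$. Our bound covers the whole range.

\textbf{Related work.}
Private PGB descends from private multiplicative weights \citep{HR10} and MWEM \citep{HLM12}. Multiplicative weights had earlier been used to solve zero-sum games \citep{HRU13} and linear programs \citep{HRRU14} privately. The closest recent analyses are those of \citet{Fit26} and \citet{Zou26}, who study essentially the same dynamics for query release. They already avoid the union bound over rounds, by a second-moment estimate and a martingale estimate respectively. Both also work with the probability of a whole run, in order to compare different inputs. Section~\ref{sec:compare} compares their arguments with ours.

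The elementary estimates in our proof are classical. The bound on the normalizing constant is the standard step in the analysis of Hedge, and adding the inequalities of the two players is the idea of \citet{FS97,FS99}. Keeping one term of a denominator and then counting outcomes is how a single exponential mechanism is analyzed \citep{MT07}. Our contribution is to do this count once, on complete runs, after a deterministic inequality between the error of a run and its probability. We are not aware of an earlier proof along these lines.

\section{Preliminaries}

A dataset is a tuple $X=(x_1,\dots,x_n)$ of records from a domain $\cX$. A \emph{discriminator} is any function $D\colon\cX\to[0,1]$. We write $[N]=\{1,\dots,N\}$, and $\Delta(B)$ for the set of distributions on a finite set $B$. Logarithms are natural.

\begin{definition}[Exponential Mechanism \citep{MT07}]
Let $q(X,1),\dots,q(X,N)$ be scores, each of which moves by at most $1/n$ when one record of $X$ is replaced. The exponential mechanism with parameter $\eps_0>0$ returns $j\in[N]$ with probability proportional to $e^{\lambda q(X,j)}$, where $\lambda=n\eps_0/2$.
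\end{definition}

We use nothing about this mechanism beyond its definition. From calculus we use two instances of Taylor's theorem: $e^{-z}\le 1-z+z^2/2$ for $z\ge0$, and $1+z\le e^z$ for all real $z$.

\section{Private Post-GAN Boosting}

GAN training leaves behind a finite collection $B$ of generated samples and discriminators $D_1,\dots,D_N$. We treat these and $X$ as arbitrary and fixed, so all probabilities refer to the boosting stage. The game and the algorithm below are those of \citet{NWD21}.

\subsection{The Post-GAN Game}

A \emph{synthetic data player} picks a sample $b\in B$, and a \emph{distinguisher} picks a discriminator $D$. The former pays the latter
\[
U(b,D)=\frac1n\sum_{i=1}^n D(x_i)+1-D(b)\ \in[0,2].
\]
The payoff extends to mixtures of samples and of discriminators by averaging.

\begin{definition}[Approximate Equilibrium]
A mixture $\oD$ of $D_1,\dots,D_N$ and a distribution $\ophi\in\Delta(B)$ form an $\alpha$-approximate equilibrium if
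\[
\max_{j\in[N]}U(\ophi,D_j)-\alpha\ \le\ U(\ophi,\oD)\ \le\ \min_{\phi\in\Delta(B)}U(\phi,\oD)+\alpha .
\]
\end{definition}

The minimum is attained at a point mass, and $U(\ophi,\oD)$ lies between the minimum and the maximum. Both inequalities therefore hold as soon as
\[
\gap:=\max_{j\in[N]}U(\ophi,D_j)-\min_{b\in B}U(b,\oD)\ \le\ \alpha .
\]

\subsection{Equilibrium via Counting}

Algorithm~\ref{alg} states the method. Its update can equally be written $\phi^{t+1}(b)\propto\phi^t(b)e^{\eta D^t(b)}$, because the other terms of $U$ do not depend on $b$. The private data thus enter only through the $T$ selections. This is the basis of the privacy guarantee \citep[Theorem~2]{NWD21}, a separate result that we do not use.

\begin{algorithm}[h]
\caption{Private PGB \citep{NWD21}}\label{alg}
\begin{algorithmic}
\REQUIRE $X$, $B$, $D_1,\dots,D_N$, a number of rounds $T\ge1$, and parameters $\eps_0,\eta>0$.
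\STATE Set $\phi^1(b)=1/|B|$ for every $b\in B$.
\FOR{$t=1,\dots,T$}
\STATE \textbf{Select}: draw $j_t=j$ with probability proportional to $e^{\lambda U(\phi^t,D_j)}$, and set $D^t=D_{j_t}$.
\STATE \textbf{Reweight}: set $\phi^{t+1}(b)=\phi^t(b)\,e^{-\eta U(b,D^t)}/Z_t$, where $Z_t$ makes the weights sum to one.
\ENDFOR
\STATE Return $\oD=\frac1T\sum_{t=1}^T D^t$ and $\ophi=\frac1T\sum_{t=1}^T\phi^t$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Approximate Equilibrium]\label{main}
Let $\beta\in(0,1)$. With probability at least $1-\beta$, Algorithm~\ref{alg} returns an $\alpha$-approximate equilibrium, where
\[
\alpha=2\eta+\frac{\log|B|}{\eta T}+\frac{2}{n\eps_0}\left(\log N+\frac{\log(1/\beta)}{T}\right).
\]
In particular,
\begin{equation}\label{orig}
\alpha\le 4\eta+\frac{\log|B|}{\eta T}+\frac{2\log(NT/\beta)}{n\eps_0},
\end{equation}
and for $T\ge n^2$ and $\eta=\frac12\sqrt{\log(|B|)/T}$,
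\begin{equation}\label{rate}
\alpha\le 4\max\{1,\eps_0\}\cdot\frac{\log(N|B|/\beta)}{n\eps_0}.
\end{equation}
\end{theorem}

The right side of \eqref{orig} is exactly the bound of \citet{NWD21}, and \eqref{rate} gives their rate $O(\log(nN|B|/\beta)/(n\eps_0))$. That rate must be read with $\eps_0$ bounded, as is customary for a privacy parameter. Appendix~\ref{app:examples} shows that it is false otherwise.

We outline the idea now and give the complete proof in Appendix~\ref{app:proof}. Call $\omega=(j_1,\dots,j_T)$ the \emph{transcript} of a run, and let $P(\omega)$ be its probability. A poor choice by the distinguisher makes $P(\omega)$ smaller, while a sample that clearly outperforms $\phi^t$ gains weight, and no weight can exceed one. Together these two effects give, for \emph{every} transcript,
\begin{equation}\label{key}
\gap(\omega)\ \le\ 2\eta+\frac{\log|B|}{\eta T}+\frac{1}{\lambda T}\log\frac1{P(\omega)}.
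\end{equation}
There are only $N^T$ transcripts, so the one that occurs rarely has $P(\omega)<\beta N^{-T}$.

\paragraph{The Non-Private Variant.}
If $D^t$ is an exact best response to $\phi^t$, the same proof applies with the right side of \eqref{select} replaced by zero. It gives $\gap\le2\eta+\log(|B|)/(\eta T)$, which is $3\sqrt{\log(|B|)/T}$ at the learning rate above.

\section{Comparison with Earlier Proofs}\label{sec:compare}

Each of the three analyses below proves an accuracy lemma for one selection, applies it conditionally on the past, and then needs a further tool to pass from one round to $T$ dependent rounds.

\textbf{Union bound.} \citet{NWD21} apply the tail bound of the exponential mechanism at level $\beta/T$ and require all rounds to succeed. They then cite the regret bound of multiplicative weights and the Freund--Schapire theorem. A requirement on all rounds cannot give \eqref{rate} for every $T\ge n^2$, because a long run does contain bad selections (Appendix~\ref{app:examples}).

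\textbf{Moments.} For query release, \citet[Proposition~3.2]{Fit26} bounds the second moment of each selection error, and combines the rounds with the tower property and Minkowski's inequality. The result is an $L_2$ bound. This is what that paper needs, but on its own it does not give logarithmic dependence on $1/\beta$.

\textbf{Martingales.} Also for query release, \citet{Zou26} bounds the expected error of each selection and obtains a high-probability guarantee from a concentration estimate for bounded martingales.

Our proof has neither the accuracy lemma nor the tool for combining rounds. The dependence between rounds is absorbed by the identity $P(\omega)=p_1\cdots p_T$, where $p_t$ is the probability of the $t$-th selection given the earlier ones. That product appears in the same summation that telescopes the weights. The only event in the proof is $\{P(\omega)<\beta N^{-T}\}$, and bounding its probability requires no knowledge of the game.

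\appendix

\section{Proof of Theorem~\ref{main}}\label{app:proof}

\begin{proof}
Fix a transcript $\omega\in[N]^T$. It determines every $\phi^t$ and $D^t$, and hence $u_t=U(\phi^t,D^t)$. Its probability is $P(\omega)=p_1\cdots p_T$, where $p_t=e^{\lambda u_t}/\sum_{k=1}^N e^{\lambda U(\phi^t,D_k)}$.

Take any $j\in[N]$ and $b\in B$. Keeping only the term $k=j$ in the denominator of $p_t$ gives
\begin{equation}\label{select}
U(\phi^t,D_j)-u_t\ \le\ \frac1\lambda\log\frac1{p_t}.
\end{equation}
Since $0\le U\le2$, we have $Z_t=\sum_{x\in B}\phi^t(x)e^{-\eta U(x,D^t)}\le1-\eta u_t+2\eta^2\le e^{-\eta u_t+2\eta^2}$, so the update rule gives
\begin{equation}\label{reweight}
u_t-U(b,D^t)\ \le\ 2\eta+\frac1\eta\log\frac{\phi^{t+1}(b)}{\phi^t(b)}.
\end{equation}
Add \eqref{select} and \eqref{reweight} and average over $t$:
\[
U(\ophi,D_j)-U(b,\oD)\ \le\ 2\eta+\frac1{\eta T}\log\frac{\phi^{T+1}(b)}{\phi^1(b)}+\frac1{\lambda T}\log\frac1{P(\omega)}.
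\]
As $\phi^{T+1}(b)\le1$ and $\phi^1(b)=1/|B|$, and $j$ and $b$ were arbitrary, this proves \eqref{key}.

There are $N^T$ transcripts, so those with $P(\omega)<\beta N^{-T}$ have total probability at most $\beta$. For all the others, \eqref{key} with $\lambda=n\eps_0/2$ gives $\gap(\omega)\le\alpha$, so the output is an $\alpha$-approximate equilibrium.

Finally, \eqref{orig} holds term by term. For the parameters in \eqref{rate}, the first two terms of $\alpha$ sum to $3\sqrt{\log(|B|)/T}\le4\log(|B|)/n$, because $\eta>0$ forces $|B|\ge2$ and hence $\sqrt{\log|B|}\ge3/4$. The last term is at most $2\log(N/\beta)/(n\eps_0)$, and \eqref{rate} follows.
\end{proof}

\section{Additional Details on the Range of Parameters}\label{app:examples}

The two examples here justify remarks in the main text. The proof does not depend on them.

\subsection{The rate requires bounded $\eps_0$}
Let $N=1$ and $B=\{b_0,b_1\}$, with $D_1(b_0)=0$ and $D_1(b_1)=1$. The run is deterministic and does not depend on $\eps_0$. By switching to $b_1$, the synthetic data player gains
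\[
U(\ophi,\oD)-U(b_1,\oD)=\ophi(b_0)\ge\frac{\phi^1(b_0)}{T}=\frac1{2T}.
\]
So no valid bound tends to zero as $\eps_0\to\infty$ with the other parameters fixed.

\subsection{Long runs contain bad selections}
Let $N=2$ and let no record of $X$ belong to $B$. Suppose that both discriminators vanish on $B$, and that $D_1=1$ and $D_2=0$ on the records of $X$. Then $U(\cdot,D_1)=2$ and $U(\cdot,D_2)=1$, so each round independently selects $D_2$ with probability $1/(1+e^{\lambda})$. As $T\to\infty$ with $n$ and $\eps_0$ fixed, the probability that some round misses the best payoff by $1$ tends to one.

\end{document}
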